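# Hopping Assignments in Uncooperative Spectrum Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncooperative legacy user hides its queue and ignores the scheduler, but it may still be able to follow a hopping pattern fixed in advance. We ask how much adaptive users gain when legacy users are assigned such patterns in place of fixed channels, and which pattern is best. We assume collision channels, ternary feedback and independent Bernoulli legacy traffic.

Suppose that all $M$ legacy users have rate $\lambda$ and may visit all $M$ channels, of which the adaptive users can use $m$. We find the maximum adaptive throughput exactly when $M/m\ge\lceil 7/(1-\lambda)\rceil$, and when $M/m\ge2$ and $\lambda\le1/7$. In these cases a cyclic rotation, used without reacting to feedback, is optimal among all patterns and all feedback policies. The loss caused by the hidden queues decays exponentially in $M/m$.

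For arbitrary rates and channel restrictions, a linear program gives the stability region within a factor of four. We also determine the region asymptotically as all legacy rates tend to one. Hopping enlarges the convex hull of the fixed-assignment regions by at most a factor of $M$, and this factor is sharp.

## I. Introduction

Queue-based scheduling achieves the largest possible stability region when users report their backlogs and obey a controller [2]. Stahlbuhk, Shrader and Modiano [1] studied networks in which some users do neither. Each of these *uncooperative* users transmits whenever it has a packet, and the controller must fit the *adaptive* users into the remaining slots. They bounded the adaptive throughput $\mu^*(\lambda)$ available beside an uncooperative user of rate $\lambda$. They also proved that assigning uncooperative users to channels so as to meet a demand is NP-complete.

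In [1], each uncooperative user faces the same adaptive users forever. Yet a hopping pattern, like a channel, can be assigned once and needs no later signaling. If backlogs were visible, a predetermined pattern would only time-share among fixed assignments. With hidden backlogs it can do more. A user that has just suffered a collision can move to a channel that the adaptive users cannot use and retransmit there, while a user whose queue has had time to drain takes its place.

In this work, we quantify this effect for independent Bernoulli traffic. Our main result, Theorem 2, concerns $M$ uncooperative users of equal rate $\lambda$ that may visit every channel, when $m$ channels are open to adaptive users. If $M/m$ is at least an explicit threshold, it is optimal to put user $k$ on channel $k+mt \bmod M$ in slot $t$ and to transmit on the open channels in every slot. The threshold is at most $\lceil7/(1-\lambda)\rceil$, and it is $2$ for $\lambda\le1/7$. When $M/m$ is an integer $n$ in this range, the optimal throughput per open channel is $1-z$, where $z\in(0,1)$ solves
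$$z=\lambda+(1-\lambda)z^n .$$
For $\lambda=0.2$ the theorem already applies at $n=3$ and gives $0.793$. No fixed assignment exceeds $0.64$, and a controller that saw the queues would obtain $0.8$. For general networks, Theorem 3 gives a factor-four approximation of the stability region, and Theorem 4 gives bounds that meet as all uncooperative rates tend to one.

The closest earlier work is [1], whose model and back-off policy we use. Secondary access beside a retransmitting primary user is studied in [3], [4], and beside reactive primary users in [5]. Periodic sensing [6] moves the secondary user across channels with exogenous occupancy. Load-balanced switches [7] use a fixed rotation to pool capacity. To our knowledge, the assignment of hopping patterns to hidden, retransmitting queues has not been studied.

Our converse builds on Hajek's method [8] for proving that evenly spaced sequences are optimal. The method is developed in [9], and we use it in the form given by Murota [10]. It concerns open-loop control with multimodular costs, whereas our controller has feedback and our cost is not multimodular in general. We show that both difficulties disappear when transmission opportunities are well separated, using a likelihood-ratio comparison of a kind familiar in partially observed control [11]. We then show that closely spaced opportunities are not worth having.

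Section II gives the model, and Section III treats one uncooperative user. Section IV proves that the rotation is optimal, and Section V considers general networks. The longer proofs of lemmas are in the appendices.

## II. Problem Setup

### A. Network Composition

There are $N$ adaptive users, $M$ uncooperative users and $M$ channels, with slots $t=0,1,\dots$. Uncooperative user $k$ has Bernoulli arrivals of rate $\lambda_k$, and we write $\epsilon_k=1-\lambda_k$. It transmits whenever it holds a packet, including one that has just arrived.

Adaptive user $i$ has bounded i.i.d. arrivals of rate $\lambda_a^i$. The controller may schedule it on any subset of a nonempty set $J(i)$ of channels, with at most one adaptive user per channel. Dummy packets are allowed. Arrival processes are independent, their rates are known, and queues start empty.

Uncooperative user $k$ can operate on a set $CH(k)$ of channels. A permutation $\phi$ is *admissible* if $\phi(k)\in CH(k)$ for every $k$. We assume that one exists.

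**Definition 1.** A *hopping assignment* is a sequence $\phi_0,\phi_1,\dots$ of admissible permutations, chosen before operation begins. User $k$ occupies channel $\phi_t(k)$ in slot $t$.

The fixed assignments of [1] are the constant sequences.

### B. Channel Behavior and Receiver Feedback

Simultaneous transmissions on a channel fail, and the packets stay queued. After each slot, the controller learns whether each channel had a success, had a collision or was idle.

Consider one uncooperative user and drop its index. A *probe* is an adaptive transmission on its current channel. A *hole* is a slot in which it has no arrival. Let $u(t)$ and $h(t)$ be the indicators of these events. The backlog $X(t)$ before the arrival of slot $t$ satisfies
$$X(t+1)=\big(X(t)+u(t)-h(t)\big)^+ . \tag{1}$$
A probe is *clear* if $X(t)=0$ and *blocked* otherwise. It succeeds exactly when it is clear and the slot is a hole. Since $h(t)$ is independent of the past, expected successes equal $\epsilon$ times expected clear probes.

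A slot is idle exactly when $X(t)=u(t)=0$ and $h(t)=1$. Counting over $[0,T)$ therefore gives
$$X(T)=\#\text{probes}+\#\text{idle slots}-\#\text{holes}. \tag{2}$$
After a probe, the backlog cannot be zero again without a hole, so
$$\#\text{clear probes}\le\#\text{holes}+1. \tag{3}$$

We often use the following *coupling property* of (1). Suppose two copies have the same arrivals and probes, and their backlogs differ by one. The difference persists until the first idle slot of the lower copy, after which the copies agree.

If we condition on all other arrivals and on the controller's randomness, the probes against a given user become functions of that user's past feedback. Upper bounds for one user therefore apply to each user of a network.

### C. Queue Stability

As in [1], the network is stable if every backlog divided by $T$ tends to zero almost surely. In that case, by bounded convergence, the expected delivery rate of adaptive user $i$ tends to $\lambda_a^i$.

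Conversely, suppose that a queue's arrivals and offered service have almost sure time averages. It is then rate stable if the first average is at most the second [12, Theorem 2.4]. Our policies ignore the adaptive backlogs and send dummy packets when necessary, so it suffices to compute their success rates.

### D. Objective

Fix the uncooperative rates. Let $\Lambda_{\rm hop}$ be the set of vectors $\lambda_a$ stabilized by some hopping assignment and policy. Let $\Lambda_{\rm fix}$ be the closed convex hull of the vectors stabilized under fixed assignments. We wish to describe $\Lambda_{\rm hop}$ and compare it with $\Lambda_{\rm fix}$.

Let $\mu^*(\lambda)$ be the supremum of the upper limit of the expected success rate against one user that may be probed in every slot. By (3),
$$\mu^*(\lambda)\le(1-\lambda)^2. \tag{4}$$
A fixed assignment thus loses at least a fraction $\lambda$ of the spare capacity $1-\lambda$ of a channel.

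## III. One Uncooperative User with Limited Exposure

Fix $\lambda\in(0,1)$. In this section, probes are allowed only in a predetermined set $\mathcal E$ of slots, called *exposures*. For finite $\mathcal E$, let $V(\mathcal E)$ be the maximum expected number of clear probes over all feedback policies.

Let $S_0=0$, and let $S_r$ be the sum of $r$ independent variables that take the value $i\ge1$ with probability $\epsilon\lambda^{i-1}$. For real $G>1/\epsilon$, define
$$\ell(G)=E\Big[\min\Big\{1,\ \sup_{r\ge0}(S_r-rG)\Big\}\Big],\qquad s(G)=\epsilon\big(1-\ell(G)\big). \tag{5}$$

For an integer $n>1/\epsilon$, $\ell(n)$ is the probability that, for some $r$, the first $rn$ slots contain fewer than $r$ holes. Equivalently, a random walk with steps $\mathrm{Bin}(n,\epsilon)-1$ reaches $-1$. By the classical formula for this probability, $\ell(n)$ is the least nonnegative solution of $\ell=(\lambda+\epsilon\ell)^n$. Hence
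$$\ell(n)=z^n,\qquad s(n)=1-z,\qquad\text{where } z=\lambda+\epsilon z^n,\ z\in(0,1). \tag{6}$$

Finally, let $g$ be the least integer $g\ge2$ such that
$$(4g-2)\lambda\le(g-1)^2\epsilon . \tag{7}$$
This implies $\lambda/\epsilon<g-1$, so $g>1/\epsilon$. A set or increasing vector is *separated* if its consecutive elements differ by at least $g$.

### A. Lower Bound on the Adaptive Throughput

For integers $t_1<\dots<t_R$, let $L(\mathbf t)$ be the expected number of blocked probes when exactly these slots are probed, starting from zero backlog. For a real separated vector, put
$$\bar L(\mathbf t)=E\big[L(\lfloor t_1+U\rfloor,\dots,\lfloor t_R+U\rfloor)\big],$$
where $U$ is uniform on $[0,1)$. This function extends $L$ and is invariant under common translations of the coordinates.

**Lemma 1.** *There are numbers $\delta_R\to0$ such that, for every $G\ge g$,*
$$\ell(G)-\delta_R\le\frac1R\bar L(G,2G,\dots,RG)\le\ell(G).$$

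*Proof.* By (1), probe $i$ is blocked exactly when, for some $r<i$, the interval $[t_{i-r},t_i)$ has fewer than $r$ holes. Realize $S_r$ as the distance from $t_i$ back to the $r$th preceding hole. The condition becomes
$$S_r>t_i-t_{i-r}\quad\text{for some }r<i. \tag{8}$$
For $t_i=\lfloor iG+U\rfloor$, the fractional part $F$ of $iG+U$ is uniform, and $t_i-t_{i-r}=\lceil rG-F\rceil$. Thus (8) says that $\max_{r<i}(S_r-rG)\ge1-F$. Its probability is $E[\min\{1,\max_{0\le r<i}(S_r-rG)\}]$.

This is at most $\ell(G)$, and it falls short by at most $P(S_r>rg\text{ for some }r\ge i)$. The last probability tends to zero by the strong law, since $g>1/\epsilon$. Take $\delta_R$ to be its average over $i\le R$. ∎

**Proposition 1.** *Let $G\ge g$ be rational and let $c$ be real. Probing all nonnegative slots of the form $\lfloor iG+c\rfloor$, $i\in\mathbb Z$, gives successes at rate $s(G)/G$ almost surely. The uncooperative queue is rate stable.*

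*Proof.* Write $G=p/q$ in lowest terms. The set $\{\lfloor iG+c\rfloor\}$ has period $p$ and depends on $c$ only through $\lfloor qc\rfloor$. Some multiple of $G$ is congruent to $1/q$ modulo one, so all these sets are translates of one another.

The backlog sampled once per period is a Markov chain with bounded increments. Its drift at large states is $q-\epsilon p<0$. A long run of holes leads from every state to one common state. The chain therefore enters a unique positive recurrent class.

Consequently, the blocked fraction and the success rate converge almost surely to constants that do not depend on the initial state or on $c$. Taking $c=U$ and using Lemma 1 identifies these constants as $\ell(G)$ and $s(G)/G$. Stability follows from (1) and $1/G<\epsilon$. ∎

### B. Upper Bound on the Adaptive Throughput

Let $b_n=1-\lambda^n-n\epsilon\lambda^{n-1}$ be the probability of at least two holes in $n$ slots. Put $\gamma_0=1/(1+\lambda^{g-1})$.

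**Definition 2.** An integer $n\ge g$ is *sparse* for $\lambda$ if
$$\ell(n)\Big(1+\frac{n\epsilon}{b_n}\Big)\le1-\gamma_0. \tag{9}$$

**Lemma 2.** *The following integers are sparse: $2$ for $\lambda\le1/7$; $3$ for $\lambda=1/5$; and $\lceil7/\epsilon\rceil$ for every $\lambda>1/7$. Moreover, for fixed $\lambda$, $\ell(n)\sim\lambda^n$ as $n\to\infty$.*

The proof is in Appendix A. Define $\psi(x)=x(1-\ell(1/x))$ for $0<x\le1/g$, and $\psi(0)=0$.

**Theorem 1.** *Let $n$ be sparse for $\lambda$ and let $0<x\le1/n$. There is a $\gamma>0$ such that, for every $T\ge1$, $R\ge2$ and $\mathcal E\subseteq[0,T)$,*
$$V(\mathcal E)\le T\psi(x)+\gamma\big(|\mathcal E|-xT\big)+R+T\delta_R . \tag{10}$$
*In particular, if the exposures have upper density at most $x$, no feedback policy has long-run expected throughput above $x\,s(1/x)$.*

We prepare the proof in three steps.

#### 1) Feedback on separated exposures

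**Lemma 3.** *Let $\mathcal E$ be separated and let $t\in\mathcal E$. Under any policy, the law $\nu$ of $X(t)$ given any possible history of actions and feedback satisfies $\nu(y)\le2^{-y}\nu(0)$ for all $y\ge0$.*

The proof is in Appendix B.

**Lemma 4.** *If $\mathcal E=\{t_1,\dots,t_K\}$ is separated, probing every exposure is optimal. Thus $V(\mathcal E)=K-L(\mathbf t)$.*

*Proof.* Put $\zeta=(1+\lambda)/2$. Condition (7) gives $1/\zeta\ge1+(2g-1)/g^2$. The first three terms of the binomial expansion then give
$$\zeta^{-g}\ge3-\frac1g+\frac{(g-1)(2g-1)^2}{2g^3}\ge3 .$$

We argue by backward induction. Suppose a policy probes every exposure after $t$, but skips $t$ on a history with conditional law $\nu$. Probing at $t$ would gain $\nu(0)$ clear probes in expectation. By the coupling property, it would lose those later probes that are clear in the original system and precede its first idle slot from $t$ onward.

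To bound this loss, follow the law of the original backlog, restricted to the event that no idle slot has occurred. A slot without a probe maps a measure $w$ to $\lambda w(y)+\epsilon w(y+1)$. A slot with a probe maps it to $\lambda w(y-1)+\epsilon w(y)$, where $w(-1)=0$. These maps multiply a bound of the form $C2^{-y}$ by at most $\zeta$ and $2\zeta$, respectively.

Before the $r$th later probe, at least $rg$ slots have elapsed, and $r-1$ of them contain probes. By Lemma 3, the expected loss is at most
$$\nu(0)\sum_{r\ge1}2^{r-1}\zeta^{rg}=\nu(0)\frac{\zeta^g}{1-2\zeta^g}\le\nu(0).$$
Probing at $t$ is therefore at least as good as skipping it. ∎

#### 2) Convexity on separated exposures

The function $L$ is not submodular in general. For three probes with gaps $a$ and $b$, it equals $\lambda^a+\lambda^b+b\epsilon\lambda^{a+b-1}$. Its mixed difference in $(t_1,t_3)$ is positive when $b<\lambda/\epsilon$. Separation removes this obstruction.

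**Lemma 5.** *For separated integer vectors $\mathbf t,\mathbf t'$ of equal length,*
$$L(\mathbf t\vee\mathbf t')+L(\mathbf t\wedge\mathbf t')\le L(\mathbf t)+L(\mathbf t').$$

The proof is in Appendix C. We combine the lemma with the convex extension theorem for L-convex functions [10, Section 7.7]:

> If $f:\mathbb Z^R\to\mathbb R\cup\{+\infty\}$ is submodular, is not identically $+\infty$, and satisfies $f(\mathbf t+\mathbf 1)=f(\mathbf t)$, then $\mathbf t\mapsto E[f(\lfloor\mathbf t+U\mathbf 1\rfloor)]$ is convex on $\mathbb R^R$.

Separated vectors are closed under $\vee$ and $\wedge$, so we may take $f=L$ on them and $f=+\infty$ elsewhere. Hence $\bar L$ is convex on real separated vectors. This has two consequences.

First, $\bar L$ is nonincreasing in each gap, because a bounded convex function on a ray is nonincreasing. Second, Lemma 1 shows that $\ell$ is convex on $[g,\infty)$. Its perspective $x\ell(1/x)$ is then convex, so $\psi$ is concave on $[0,1/g]$.

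#### 3) Removing close exposures

**Lemma 6.** *Every finite $\mathcal E$ has a separated subset $\mathcal E'$ with*
$$V(\mathcal E)\le V(\mathcal E')+\gamma_0\big(|\mathcal E|-|\mathcal E'|\big).$$

*Proof.* Suppose $t<t'$ are exposures with $t'-t\le g-1$. Under an optimal policy, let $p$ and $p'$ be the probabilities of a clear probe in these slots. A probe at $t$ and no hole in $[t,t')$ force $X(t')>0$. Hence $p'\le1-p\lambda^{g-1}$, and $\min\{p,p'\}\le\gamma_0$.

Delete the exposure with the smaller probability. Run the old policy on a virtual copy that has the same arrivals and retains this exposure, and copy all its other probes.

The controller can reconstruct the virtual feedback as follows. If the virtual copy probes in the deleted slot and the real slot is idle, the virtual probe succeeds and the backlogs agree. If the real slot is not idle, the virtual probe collides. The virtual backlog then exceeds the real one by one until the next real idle slot. During that time the virtual queue is nonempty, so its feedback is determined by its action. At all other times the two copies give the same feedback.

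The real backlog never exceeds the virtual one. Every other clear probe is therefore preserved, and the deletion costs at most $\gamma_0$. Repeat until the set is separated. ∎

A close exposure is thus worth at most $\gamma_0$. The next lemma says that an additional exposure in a sparse, evenly spaced pattern is worth at least as much.

**Lemma 7.** *If $n$ is sparse, the left derivative of $\psi$ at $1/n$ is at least $\gamma_0$.*

The proof is in Appendix D.

*Proof of Theorem 1.* Let $\gamma$ be the left derivative of $\psi$ at $x$. Concavity and Lemma 7 give $\gamma\ge\gamma_0$ and
$$\psi(x')\le\psi(x)+\gamma(x'-x),\qquad0\le x'\le1/g. \tag{11}$$
Take $\mathcal E'=\{t_1,\dots,t_K\}$ from Lemma 6, and put $W=(K-R+1)^+$. Since $R\ge2$, we have $W/T\le1/g$. We claim that
$$V(\mathcal E')\le T\psi(W/T)+R+T\delta_R. \tag{12}$$

This is immediate if $W=0$. Otherwise, consider the $W$ windows of $R$ consecutive probes. A probe that is blocked in a window started from zero backlog is also blocked in the full sequence. Each probe lies in at most $R$ windows. Convexity therefore gives
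$$R\,L(\mathbf t)\ge\sum_{a=0}^{W-1}L(t_{a+1},\dots,t_{a+R})\ge W\bar L(\bar{\mathbf t}),$$
where $\bar{\mathbf t}$ is the average of the windows.

The gaps of $\bar{\mathbf t}$ are $(t_{W+i}-t_i)/W\in[g,T/W]$. Increasing them all to $T/W$ and applying Lemma 1 yields $L(\mathbf t)\ge W(\ell(T/W)-\delta_R)$. Lemma 4 now gives (12).

Finally, Lemma 6 and $W\le K$ give $V(\mathcal E)\le V(\mathcal E')+\gamma(|\mathcal E|-W)$. Substitute (12), and then (11) with $x'=W/T$, to obtain (10). The last assertion follows by multiplying by $\epsilon/T$ and letting first $T$ and then $R$ tend to infinity. ∎

## IV. Networks with Multiple Users and Channels

### A. Optimality of the Rotation

Call a channel *open* if it belongs to some $J(i)$. Label the open channels $0,\dots,m-1$ and the others $m,\dots,M-1$. Label the uncooperative users $0,\dots,M-1$.

**Theorem 2.** *Suppose all uncooperative users have rate $\lambda\in(0,1)$ and may use every channel. Suppose also that $M/m\ge n$ for some $n$ that is sparse for $\lambda$. This holds if $M/m\ge\lceil7/(1-\lambda)\rceil$, or if $M/m\ge2$ and $\lambda\le1/7$. Then*
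$$\max_{\lambda_a\in\Lambda_{\rm hop}}\sum_i\lambda_a^i=m\,s(M/m).$$
*The maximum is attained by the rotation $\phi_t(k)=k+mt\bmod M$, with a probe on every open channel in every slot. If the sets $J(i)$ all coincide, then*
$$\Lambda_{\rm hop}=\Big\{\lambda_a\ge0:\ \sum_i\lambda_a^i\le m\,s(M/m)\Big\}.$$

*Proof.* For any hopping assignment, let $\mathcal E_k$ be the set of slots in $[0,T)$ in which user $k$ is on an open channel. Then $\sum_k|\mathcal E_k|=mT$. Sum (10) over $k$ with $x=m/M$. The terms containing $\gamma$ cancel, so the expected number of adaptive successes is at most
$$\epsilon M\big(T\psi(m/M)+R+T\delta_R\big).$$
Divide by $T$, and let $T$ and then $R$ tend to infinity. This gives the upper bound.

Under the rotation, user $k$ is exposed when $k+mt\in[iM,iM+m)$ for an integer $i$. These slots are
$$t=\Big\lfloor i\frac Mm+\frac{m-1-k}{m}\Big\rfloor .$$
By Proposition 1, each uncooperative queue is stable and yields successes at rate $(m/M)s(M/m)$. The Markov chain in that proof also shows that the success rate on each open channel converges almost surely to a constant.

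Giving each open channel to an adaptive user that can use it attains the stated total. If the $J(i)$ coincide, give each probe independently to user $i$ with probability proportional to $\lambda_a^i$. ∎

### B. Numerical Examples

A controller that saw the queues would obtain $1-\lambda$ per open channel. The optimal rotation loses a fraction $\ell(M/m)$ of this. Since $\ell$ is nonincreasing and $\ell(n)\sim\lambda^n$, the loss decays exponentially in $M/m$. By (4), the loss under fixed assignments is at least $\lambda$, however large $M/m$ is.

The table lists throughputs per open channel in three cases covered by Theorem 2. The hopping values are computed from (6).

| $\lambda$ | $M/m$ | Policy of [1] | Bound (4) for fixed assignments | Optimal hopping | Visible queues |
|---|---|---|---|---|---|
| 0.1 | 2 | 0.8 | 0.81 | $8/9\approx0.889$ | 0.9 |
| 0.2 | 3 | 0.6 | 0.64 | $(3-\sqrt2)/2\approx0.793$ | 0.8 |
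| 0.5 | 14 | 0.125 | 0.25 | $\approx0.49997$ | 0.5 |

## V. Assigning Hopping Patterns in General Networks

We now allow arbitrary rates $\lambda_k\in[0,1]$ and arbitrary sets $J(i)$ and $CH(k)$.

### A. A Linear Program

Let $\mathcal P$ be the set of $\lambda_a\ge0$ for which there are nonnegative $y_{kj}$, $x_{kj}$ and $\rho_{ij}$ with the following properties. The matrix $y$ is doubly stochastic and is supported on pairs with $j\in CH(k)$. The flows $\rho$ are supported on pairs with $j\in J(i)$. Finally,
$$x_{kj}\le y_{kj},\qquad\sum_jx_{kj}\le\epsilon_k,\qquad\sum_i\rho_{ij}\le\sum_k\epsilon_kx_{kj},\qquad\sum_j\rho_{ij}\ge\lambda_a^i. \tag{13}$$

**Theorem 3.** *Let $\bar\lambda=\max_k\lambda_k$. Put $\alpha=1-\bar\lambda$ if $\bar\lambda\le1/2$, and $\alpha=1/(4\bar\lambda)$ otherwise. Then $\alpha\ge1/4$ and*
$$\alpha\mathcal P\subseteq\Lambda_{\rm hop}\subseteq\mathcal P.$$

*Proof.* In a stable network, take limits of expected time averages along a common subsequence. Let $y_{kj}$ count slots with $\phi_t(k)=j$, let $x_{kj}$ count clear probes against user $k$ in those slots, and let $\rho_{ij}$ count packets that user $i$ delivers on channel $j$. The second inequality in (13) follows from (3). The others follow directly from Section II.

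Conversely, take a solution of (13). Put $\beta=1$ if $\bar\lambda\le1/2$ and $\beta=1/(2\bar\lambda)$ otherwise, so that $\alpha=\beta(1-\beta\bar\lambda)$. By Birkhoff's theorem, $y$ is the mean of a random admissible permutation matrix. Draw the $\phi_t$ independently from this law. When $\phi_t(k)=j$, probe with probability $\beta x_{kj}/y_{kj}$, unless user $k$ collided in the preceding slot.

User $k$ then faces the back-off policy of [1] with probability $p_k=\beta\sum_jx_{kj}\le\beta\epsilon_k$. If $\lambda_k=1$, it is never probed and is stable. Otherwise its packets have independent service times of mean $1+p_k$. Its queue is stable and is empty in a fraction
$$1-\lambda_k(1+p_k)\ge\epsilon_k(1-\beta\bar\lambda)>0$$
of the slots.

An empty slot never follows a collision, so it is probed on channel $j$ with conditional probability $\beta x_{kj}$. By the strong law for bounded martingale differences, channel $j$ has success rate at least $\alpha\sum_k\epsilon_kx_{kj}$. Dividing its probes at random in the proportions $\rho_{ij}$ stabilizes $\alpha\lambda_a$. By Fubini's theorem, almost every realization of $(\phi_t)$ is a hopping assignment with this property. ∎

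Both the linear program and the Birkhoff decomposition take polynomial time. The largest stabilizable multiple of a demand can therefore be approximated within a factor of four. For a single fixed assignment, no finite factor is possible in polynomial time unless P = NP. Indeed, in the negative instances of the set-cover reduction in [1], every fixed assignment leaves some adaptive user with zero throughput.

### B. Heavily Loaded Uncooperative Users

Say that uncooperative user $k$ *reaches* adaptive user $i$ if $\phi(k)\in J(i)$ for some admissible $\phi$. Choose a list of $P$ admissible permutations that witnesses all such pairs. One can always take $P\le M^2$, and $P=M$ suffices when the $CH(k)$ are unrestricted.

Let $\mathcal B$ consist of the vectors with $\lambda_a^i=\sum_kw_{ki}$, where $w\ge0$ is supported on these pairs and $\sum_iw_{ki}\le\mu^*(\lambda_k)$ for every $k$.

**Theorem 4.** *For every network, $\Lambda_{\rm hop}\subseteq\mathcal B$. If $\eta=P\max_k\epsilon_k$ lies in $(0,1/9)$, then also*
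$$(1-3\sqrt\eta)\,\mathcal B\subseteq\Lambda_{\rm hop}.$$

When the $CH(k)$ are unrestricted, $\mathcal B$ is the simplex $\sum_i\lambda_a^i\le\sum_k\mu^*(\lambda_k)$. The restrictions $J(i)$ then become asymptotically irrelevant. The proof uses the following lemma, which is established in Appendix E.

**Lemma 8.** *Let $0<\lambda<1$ and let $K\ge1$ be an integer. Divide time into frames of $P$ slots, and fix a position in the frame. There is a procedure, called a round, that probes only at this position, keeps $X\le K$, and starts and ends at frame boundaries with zero backlog. Its mean length is at most $\tau=(K+1)(1/\epsilon+P-1)$. Its mean number of successes is at least*
$$\Big(1-\frac1K-(K+1)(P-1)\epsilon\Big)\mu^*(\lambda)\,\tau .$$

*Proof of Theorem 4.* For the first inclusion, let $w_{ki}$ be a subsequential limit of the expected rate at which user $i$ delivers packets on the channel occupied by user $k$. The reduction to one user in Section II-B gives $\sum_iw_{ki}\le\mu^*(\lambda_k)$.

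For the second inclusion, repeat the list of $P$ permutations periodically and put $K=\lceil\eta^{-1/2}\rceil$. Then $1/K+(K+1)\eta\le3\sqrt\eta$. Run successive rounds against each $k$ with $\sum_iw_{ki}>0$. Give each round independently to user $i$ with probability proportional to $w_{ki}$, and use a position at which $k$ is on a channel in $J(i)$. By Lemma 8 and the renewal-reward theorem, user $i$ obtains successes against $k$ at an almost sure rate of at least $(1-3\sqrt\eta)w_{ki}$. The uncooperative backlogs stay bounded. ∎

**Corollary 1.** *Every network satisfies $\Lambda_{\rm hop}\subseteq M\Lambda_{\rm fix}$. For each $M$, no smaller factor holds for all networks.*

*Proof.* Let $\mathbf e_i$ be the $i$th unit vector. If $k$ reaches $i$, then $\mu^*(\lambda_k)\mathbf e_i\in\Lambda_{\rm fix}$. This follows from Lemma 8 with $P=1$ and $K\to\infty$, and it is immediate for $\lambda_k\in\{0,1\}$. Every element of $\mathcal B$ is thus a sum of $M$ elements of the convex set $\Lambda_{\rm fix}$.

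For sharpness, take one adaptive user with one channel, equal rates $\lambda<1$, and unrestricted $CH(k)$. Fixed assignments give at most $\mu^*(\lambda)$, which is positive by [1]. Theorem 4 gives at least $(1-3\sqrt{M\epsilon})M\mu^*(\lambda)$ with hopping. Let $\lambda\to1$. ∎

## VI. Conclusion

When backlogs are hidden, a predetermined hopping pattern can achieve rates that no mixture of fixed assignments achieves. For equal rates, unrestricted hopping and a sufficiently small fraction of open channels, we found the exact optimum. A rotation attains it, and reacting to feedback adds nothing. When all uncooperative users are heavily loaded, hopping lets each adaptive user draw on every uncooperative user that can reach it.

We have not optimized the threshold in Theorem 2. Some restriction is necessary, since probing every exposure destabilizes the uncooperative queues when $m/M>1-\lambda$. We leave open the exact optimum for ratios $M/m$ between one and our threshold, and the best patterns for unequal rates.

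## Appendix A

*Proof of Lemma 2.* If $\lambda\le1/7$, then $g=2$, $\ell(2)=\lambda^2/\epsilon^2$ and $b_2=\epsilon^2$. The left side of (9) is at most $35\lambda/54$, and the right side is at least $7\lambda/8$.

If $\lambda=1/5$, then $g=3$, $\ell(3)=((\sqrt2-1)/2)^3$ and $b_3=0.896$. The left side is below $0.033$, and the right side is $1/26$.

Next, let $\lambda$ be arbitrary and let $a=n\epsilon\ge7$. For $v=1.1e^{-a}$,
$$(\lambda+\epsilon v)^n\le e^{-a}e^{av}<v,$$
so $\ell(n)\le1.1e^{-a}$. In particular, $n\ell(n)\to0$. The identity $\ell(n)=\lambda^n(1+\epsilon\ell(n)/\lambda)^n$ then gives $\ell(n)\sim\lambda^n$.

Also, $1-b_n\le(1+a)e^{1-a}<0.02$. The left side of (9) is therefore at most
$$1.1e^{-a}(1+a/0.98)<0.009 .$$

Finally, suppose $\lambda>1/7$, so that $d=g-1\ge2$. Minimality of $g$ gives
$$\frac1\lambda<1+\frac{4d-2}{(d-1)^2}<\Big(\frac{d+1}{d-1}\Big)^2 .$$
The function $((d+1)/(d-1))^{2d}$ decreases in $d$, so $\lambda^{d}>1/81$. Hence $1-\gamma_0>1/82>0.009$, which proves (9). Moreover, $g\epsilon\le1+d\ln(1/\lambda)<1+\ln81<7$, so $n\ge g$. ∎

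## Appendix B

*Proof of Lemma 3.* Define $(Dw)(y)=\lambda w(y)+\epsilon w(y+1)$. Up to normalization, the conditional law of the backlog changes as follows.

- After an idle slot or a successful probe, it is the point mass at zero.
- After a successful uncooperative transmission, $D$ is applied.
- After a collision, $D$ is applied and the result is shifted right by one.

Put $\theta=\lambda/((g-1)\epsilon)$, and let $v_a(y)=(y+a)\theta^y$ for $a\ge0$. Since $\epsilon\theta/(\lambda+\epsilon\theta)=1/g$,
$$Dv_a=(\lambda+\epsilon\theta)\,v_{a+1/g}.$$
Let $\mathcal C_a$ be the set of measures $fv_a$ with $f$ nonnegative and nonincreasing. These sets have three properties.

1. The operator $D$ maps $\mathcal C_a$ into $\mathcal C_{a+1/g}$, because $D(fv_a)(y)/Dv_a(y)$ is a weighted average of $f(y)$ and $f(y+1)$.
2. The right shift maps $\mathcal C_1$ into $\mathcal C_0$.
3. If $a\ge b>0$, then $\mathcal C_a\subseteq\mathcal C_b$, because $(y+a)/(y+b)$ is nonincreasing.

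We claim that the law at every exposure is in $\mathcal C_{1-1/g}$. At the first exposure it is the point mass at zero, which belongs to this set. It is again the point mass if an idle slot or successful probe has occurred at or since the previous exposure.

Otherwise, by induction, the previous exposure takes the law into $\mathcal C_0$ if it is probed, and into $\mathcal C_1$ if it is not. At least $g-1$ applications of $D$ follow, which proves the claim. Consequently, by (7),
$$\frac{\nu(y)}{\nu(0)}\le\Big(1+\frac{gy}{g-1}\Big)\theta^y\le\Big(\frac{(2g-1)\lambda}{(g-1)^2\epsilon}\Big)^y\le2^{-y}.\qquad∎$$

## Appendix C

*Proof of Lemma 5.* We first consider a unit square. Let $i<j$, and suppose that $\mathbf t$, $\mathbf t+\mathbf e_i$, $\mathbf t+\mathbf e_j$ and $\mathbf t+\mathbf e_i+\mathbf e_j$ are separated. Start a system with $X(t_i+1)=0$ and probes at $t_{i+1},\dots,t_R$. Let $C(\mathbf t)$ be its expected number of clear probes before the first idle slot.

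In the full system, delay probe $i$ by one slot while keeping the arrivals fixed. The probe changes from blocked to clear exactly when $X(t_i)=1$ and $h(t_i)=1$. The value of $X+u$ in slot $t_i+1$ is unchanged unless $X(t_i)=0$ and $h(t_i)=1$, in which case it rises from zero to one. The coupling property gives
$$L(\mathbf t+\mathbf e_i)-L(\mathbf t)=\epsilon\big[P(X(t_i)=0)\,C(\mathbf t)-P(X(t_i)=1)\big]. \tag{14}$$
The probabilities in (14) do not depend on $t_j$. It therefore suffices to show that $C(\mathbf t+\mathbf e_j)\le C(\mathbf t)$.

In the system that defines $C$, let $q_y$ be the probability that $X(t_j)=y$ with no earlier idle slot. Summing Lemma 3 over the histories without an idle slot gives $q_1\le q_0$.

Delaying probe $j$ affects the count only if there has been no idle slot, $h(t_j)=1$ and $X(t_j)\le1$. If $X(t_j)=1$, the count rises by one and the later evolution is unchanged. If $X(t_j)=0$, slot $t_j$ becomes idle and the count falls by at least one. Thus
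$$C(\mathbf t+\mathbf e_j)-C(\mathbf t)\le\epsilon(q_1-q_0)\le0,$$
which proves the inequality on unit squares.

For general $\mathbf t$ and $\mathbf t'$, join $\mathbf t\wedge\mathbf t'$ to each of them by unit increments. Always increasing the last coordinate that is below its target keeps every vector separated. The two paths change disjoint sets of coordinates. Their pairwise maxima form a grid of separated unit squares, and summing over this grid proves the lemma. ∎

## Appendix D

*Proof of Lemma 7.* Consider a probe sequence whose gaps are all at least $n$. Insert one extra slot immediately before a probe, keeping the arrivals in all the original slots.

Nothing changes unless the new slot is a hole and the backlog entering it is positive. By (8), this has probability at most $\epsilon\ell(n)$. In that event the backlog falls by one. By the coupling property, the probes that cease to be blocked are the clear probes of the new system before its next idle slot.

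Two holes in the $n$ slots beginning with a clear probe force an idle slot before the next probe. This has conditional probability $b_n$, so the expected number of probes that cease to be blocked is at most $1/b_n$. Each insertion therefore reduces $L$ by at most $\epsilon\ell(n)/b_n$.

For $n<G<n+1$, the sequence $\lfloor iG+U\rfloor$, $1\le i\le R$, has gaps $n$ and $n+1$. It is obtained from a sequence with all gaps $n$ by an expected $(R-1)(G-n)$ insertions. Dividing by $R$ and using Lemma 1 gives
$$\ell(G)\ge\ell(n)-(G-n)\frac{\epsilon\ell(n)}{b_n}.$$
With $x=1/G$, this becomes
$$\frac{\psi(1/n)-\psi(x)}{1/n-x}\ge1-\ell(n)\Big(1+\frac{n\epsilon}{b_n}\Big)\ge\gamma_0.\qquad∎$$

## Appendix E

*Proof of Lemma 8.* Call a slot *marked* if it contains a probe or is idle. Let $v_K$ be the supremum of the expected number of successes among the first $K$ marked slots, starting from zero backlog with every slot exposed.

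We have $v_{K+K'}\le v_K+v_{K'}$. Indeed, after the $K$th marked slot, no success occurs until a slot starts with zero backlog. Conditional on the past at that time, the continuation is a policy for a fresh system, and at most $K'$ marked slots remain to be counted.

A success leaves zero backlog. By (2), every success in $[0,T)$ is therefore among the first $H_T$ marked slots, where $H_T$ is the number of holes in $[0,T)$. For $\delta>0$, the expected number of these successes is at most
$$\lceil(\epsilon+\delta)T/K\rceil v_K+T\Pr\big(H_T>(\epsilon+\delta)T\big).$$
Hence $v_K\ge K\mu^*(\lambda)/\epsilon$. Choose a policy $\pi$ that attains at least $(1-K^{-2})v_K$.

A round runs $\pi$ with pauses. Whenever $\pi$ requests a probe, wait silently for the permitted position, and hide the waiting slots from $\pi$. On a history that it regards as impossible, let $\pi$ remain silent. Once $\pi$ has seen $K$ marked slots, stay silent through the next idle slot and on to the end of the frame. There are at most $K$ probes, so $X\le K$.

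There are at most $K(P-1)$ waiting slots. Generate their arrivals from a separate independent Bernoulli sequence. With probability $\lambda^{K(P-1)}$, its first $K(P-1)$ entries are all arrivals. On this event, waiting leaves the backlog unchanged and the other slots reproduce an exact run of $\pi$. The mean number of successes is thus at least
$$\lambda^{K(P-1)}(1-K^{-2})\,K\mu^*(\lambda)/\epsilon. \tag{15}$$

Through the idle slot that follows the run of $\pi$, the number of marked slots is $K+1$ plus the number of idle waiting slots. It is bounded, and its mean is at most $K+1+\epsilon K(P-1)$. By (2), holes never outnumber marked slots, so this part of the round has finite mean length. At its end the two counts are equal. Wald's identity bounds its mean length by $(K+1)/\epsilon+K(P-1)$. Completing the frame adds at most $P-1$ slots, which gives the bound $\tau$.

Finally, (15) divided by $\tau$ equals
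$$\Big(1-\frac1K\Big)\frac{\lambda^{K(P-1)}}{1+(P-1)\epsilon}\,\mu^*(\lambda)\ \ge\ \Big(1-\frac1K-(K+1)(P-1)\epsilon\Big)\mu^*(\lambda).\qquad∎$$
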